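# ONE TREE SUFFICES: A SHORT PROOF OF UNIVERSALITY FOR CANONICAL TREE COVER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonical Tree Cover Neural Networks (CTNNs) encode a graph through several spanning trees and pass messages along the edges that each tree omits. Ito, Koutra, and Wiens (2026) proved that CTNNs approximate every invariant function on a finite class of graphs. However, their proof must first show that the trees cover every edge, which takes a forest decomposition, an exchange argument, and a geometric decay estimate. We give a proof that needs none of these. A CTNN adds the output of its tree branch to that of its message-passing branch, and the adjacency matrices of a spanning tree and of the omitted edges add up to the adjacency matrix of the graph. Rounding one sum therefore recovers the input. This proves the theorem for any number of trees, including one, however they are chosen. We also show that a proof using only the trees cannot remove the covering hypothesis.

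## 1 INTRODUCTION

A basic question about a graph neural network is whether it can approximate every invariant function. Message-passing neural networks (MPNNs) cannot (Xu et al., 2019), and there are two common remedies. The first gives nodes distinct identifiers. Loukas (2020, end of Section 3.2) observed that one round of message passing then lets a sufficiently powerful readout reconstruct the graph, and Egressy and Wattenhofer (2022) and Dong et al. (2024) take the identifiers from a canonical labeling. The second represents a graph by walks or searches and proves that enough of them reveal every edge (Kim et al., 2025; Ito et al., 2025). CTNNs (Ito et al., 2026) combine the two, and their strongest expressivity guarantee, Theorem 5.5 of that paper, is universality.

The existing proof, the only one we know of, has three stages. It shows that repeatedly reweighted minimum spanning trees cover the graph, deduces that labeled covers separate graphs, and composes two approximations. The first stage contains the combinatorial work, and it is needed because the proof reads only the trees. For example, a spanning tree of a triangle is a path, so that tree alone cannot distinguish the triangle from the path. Yet the network has already received the third edge through its message-passing branch.

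Our proof uses that branch. If $T$ is a spanning tree of $G$ and $G\backslash T$ holds the remaining edges, their adjacency matrices satisfy

$$A_T+A_{G\backslash T}=A_G,$$

and a CTNN combines its two branches by addition. Reconstructing a graph from labeled neighborhoods is Loukas's idea. The closest precedent for avoiding edge coverage is the use of named neighbors by Kim et al. (2025), which lets a walk record a graph by visiting only its nodes. What we add is the observation that a CTNN can perform this reconstruction with any one of its trees. Our results are as follows:

- **Limitations of Coverage-Based Proofs.** Without the message-passing branch, universality can require more than $\log_2(n-1)$ trees on $n$-node graphs of arboricity two.
- **New Proof: Universality from a Single Tree.** We prove the universality theorem with no condition on the number of trees or on the reweighting penalty. The whole proof is Appendix A.2, and it uses no lemma.
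- **Further Guarantees.** We give short proofs of universality when the message-passing branch is fixed in advance, and of probabilistic invariance.

## 2 BACKGROUND AND PRELIMINARIES

We fix notation, recall the architecture of Ito et al. (2026), and state their theorem.

### 2.1 NOTATION ON GRAPHS AND TREES

An input graph $G=(V,E,\mathbf X)$ is finite, simple, and connected, with $n$ nodes, $m$ edges, and node features $\mathbf x_v\in\mathbb R^d$. Isomorphisms preserve features. The neighbors of $v$ form the set $\mathcal N_G(v)$. The arboricity $\Upsilon(G)$ is the least number of forests whose union contains $E$. In a rooted tree $T$, a node $v$ has children $C(v)$ and, unless it is the root, a parent $p(v)$. The subtree rooted at $v$ is $T_v$. For a spanning tree $T$, the *residual graph* $G\backslash T$ has the nodes and features of $G$ and the edges $E\setminus E(T)$.

### 2.2 CANONICAL TREE COVER NEURAL NETWORKS

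A CTNN has a node labeler $\pi_V:V\to\mathbb R$, a penalty $\tau>0$, and $K\ge1$ rounds. In round $k=0,\dots,K-1$, Kruskal's algorithm scans the edges from lightest to heaviest and keeps each edge that closes no cycle. The resulting tree $T^{(k)}$ is rooted at a center. The weights are

$$\pi_E^{(0)}(uv)=-\pi_V(u)-\pi_V(v),\qquad \pi_E^{(k+1)}(e)=\pi_E^{(k)}(e)+\tau\,\mathbb 1\{e\in T^{(k)}\}.$$

Ties between edges are broken by i.i.d. continuous variables, drawn once. The construction may stop early when every edge has been used, which affects nothing below.

For each tree $T$, a tree encoder and an MPNN produce the node states

$$\mathbf h^T_v=f_{\rm tree}(T)_v+f_{\rm MPNN}(G\backslash T)_v. \tag{1}$$

An MPNN layer assigns to $v$ a permutation-invariant function of the features of $v$ and its neighbors, such as the sum of their embeddings. A permutation-invariant aggregator $f_{\rm agg}$ maps the states of all the trees to the output $f_{\rm CTNN}(G)$.

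A labeler *separates all nodes* if it is injective on each graph. It is *canonical* if isomorphic graphs become isomorphic labeled graphs. In the universality theorem, as in Ito et al. (2026, Definition A.10), the network receives the *labeled features* $\tilde{\mathbf x}_v=(\mathbf x_v,\sigma(v))$, where $\sigma(v)\in\{1,\dots,n\}$ is the rank of $\pi_V(v)$.

### 2.3 UNIVERSAL ENCODERS AND THE UNIVERSALITY THEOREM

We need universality of the components only on finite sets. For $f_{\rm agg}$, this means that any real function on finitely many inputs, taken up to permutation, can be approximated to any accuracy. For $f_{\rm tree}$, it means that on finitely many labeled rooted trees, $f_{\rm tree}(T)_v$ can approximate any vector-valued function of $T_v$. A bottom-up encoder's state at $v$ is its encoding of $T_v$, so universality of the root representation already gives this property.

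**Theorem 2.1** (CTNN universality; Ito et al., 2026, Theorem 5.5). *Suppose that $\mathcal G$ is a finite class of graphs and that*

*(i) $\tau>\max_e\pi_E^{(0)}(e)-\min_e\pi_E^{(0)}(e)$ and $K\ge\Upsilon(G)\ln m$ for each $G\in\mathcal G$;*

*(ii) $f_{\rm tree}$ and $f_{\rm agg}$ are universal;*

*(iii) $\pi_V$ is canonical and separates all nodes.*

*Then every continuous invariant $f:\mathcal G\to\mathbb R$ and every $\varepsilon>0$ admit a CTNN with $\sup_{G\in\mathcal G}|f_{\rm CTNN}(G)-f(G)|\le\varepsilon$.*

## 3 LIMITATIONS OF COVERAGE-BASED PROOFS

The original proof makes no use of the second term in (1). We first show that any argument of this kind needs a hypothesis such as (i), and that the logarithm in (i) is unavoidable even on sparse graphs.

**Proposition 3.1** (Trees alone need logarithmically many rounds). *For every $\ell\ge1$, there are a graph $G$ with $2^\ell+1$ nodes and arboricity two, an edge $e$ with $G-e$ connected, and a labeler satisfying (iii) on $\{G,G-e\}$ with the following property. If $\tau$ is as in (i) and $K\le\ell$, then $G$ and $G-e$ produce the same labeled rooted trees from the same tie-breakers.*

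Proofs appear in Appendix A. With $f_{\rm MPNN}=0$, such a network cannot even approximate the number of edges with error below $1/2$. **To remove the covering argument, we must use the residual branch.**

## 4 UNIVERSALITY FROM A SINGLE TREE

Give each labeled feature a one-hot vector, and write $\mathbf e_v$ for the vector of node $v$. Let the tree branch sum these vectors over $v$ and its children. Let the residual branch sum them over $v$ and its residual neighbors. Then (1) becomes

$$2\mathbf e_v+\sum_{u\in\mathcal N_G(v)\setminus\{p(v)\}}\mathbf e_u, \tag{2}$$

where nothing is removed if $v$ is the root. The entry 2 names the node and the entries 1 name its neighbors. The omitted edge to the parent is recorded by the parent.

**Theorem 4.1** (Single-tree universality). *Let $\mathcal G$ be a finite class of graphs and let $K\ge1$. Suppose that $f_{\rm tree}$ and $f_{\rm agg}$ are universal and that $\pi_V$ separates all nodes. For every invariant $f:\mathcal G\to\mathbb R$ and $\varepsilon>0$, there is a CTNN with a one-layer MPNN such that*

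$$|f_{\rm CTNN}(G)-f(G)|\le\varepsilon$$

*for every $G\in\mathcal G$ and every choice of the rooted spanning trees.*

Theorem 4.1 contains Theorem 2.1: the architecture and inputs are the same, hypothesis (i) is dropped, and (iii) is weakened. The bound also holds for every outcome of the tie-breaking. This matters because distinct node labels can still produce equal edge weights.

## 5 COVERAGE AND INVARIANCE GUARANTEES

Two complementary statements also have short proofs. Neither is needed for Theorem 4.1.

### 5.1 UNIVERSALITY WITH A FIXED RESIDUAL BRANCH

Theorem 2.1 asserts that a suitable CTNN exists, so its proof may choose the MPNN. One can also ask for universality when the MPNN is prescribed, for instance when it is zero. By Proposition 3.1, coverage is then needed. For $\tau$ as in (i), the construction is a greedy tree packing (Thorup, 2007). The bound below is Lemma 5.3 of Ito et al. (2026). We reprove it with the same greedy set cover count (Johnson, 1974), replacing their witness trees and exchange argument by the order of Kruskal's scan.

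**Lemma 5.1** (Coverage). *If $G$ satisfies (i), every edge of $G$ lies in one of $T^{(0)},\dots,T^{(K-1)}$.*

**Theorem 5.2** (Universality for every residual branch). *Theorem 2.1 remains true when $f_{\rm MPNN}$ is an arbitrary MPNN fixed in advance.*

### 5.2 PROBABILISTIC INVARIANCE

Ito et al. (2026, Theorem 4.1) prove invariance in distribution by one induction over Kruskal's steps and another over rounds. A standard coupling replaces both. Here the labeler may have ties, in which case ranks are not appended to the features. When a tree has two centers, we choose between them using i.i.d. continuous node variables, independent of the edge variables.

**Proposition 5.3** (Invariance). *If some isomorphism $g:G\to H$ preserves the labels $\pi_V$, then $f_{\rm CTNN}(G)$ and $f_{\rm CTNN}(H)$ have the same distribution, and hence the same expectation.*

Any two isomorphic graphs admit such a $g$ when the labeler is isomorphism-invariant or canonical.

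## 6 CONCLUSION

CTNN universality follows from the fact that a spanning tree and its residual graph partition the edges. Arboricity, reweighting, and the number of trees enter only when the residual branch cannot be chosen. Like the original theorem, our result concerns the existence of parameters on a finite class. It does not address distance distortion, training, or generalization, where a cover may still be preferable to a single tree.

## A MATHEMATICAL PROOFS

### A.1 LIMITATIONS OF COVERAGE-BASED PROOFS

We use a standard recursively bisected outerplanar graph; see Naves et al. (2020) for a close variant.

*Proof of Proposition 3.1.* Let $V=\{0,\dots,2^\ell\}$, with constant features. For $0\le k\le\ell$, let $P_k$ be the path through the multiples of $2^k$ in increasing order. Let $G$ be the union of these edge-disjoint paths, and let $e$ be the only edge of $P_\ell$. The graph $G-e$ contains $P_0$ and so is connected.

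Let $\nu(v)$ be the largest $k\le\ell$ for which $2^k$ divides $v$. The edges other than $e$ are $\{v-2^{\nu(v)},v\}$ and $\{v,v+2^{\nu(v)}\}$ for $0<v<2^\ell$. Those of the first kind, together with $e$, form a forest, since no node is the larger end of two of them. Those of the second kind form a forest, since no node is the smaller end of two. As $G$ has a cycle, $\Upsilon(G)=2$.

Choose distinct labels $\pi_V(v)\in[4^{-\nu(v)},\,2\cdot4^{-\nu(v)})$ and use them on both graphs. The two graphs are not isomorphic, so transporting these labels to their isomorphic copies defines a canonical labeler. For $k<\ell$, every edge of $P_k$ has an end with $\nu=k$, so its label sum exceeds $4^{-k}$. For $j>k$, both ends of an edge of $P_j$ have $\nu\ge k+1$, so its label sum is below $4^{-k}$. Thus the edges of $P_k$ are initially lighter than those of every later path.

Suppose that the unused edges before round $k<\ell$ are those of $P_k,\dots,P_\ell$, as is true for $k=0$. By the condition on $\tau$, unused edges are lighter than used ones. Kruskal's algorithm therefore begins by accepting all of $P_k$. It then rejects every edge of $P_{k+1},\dots,P_\ell$, because both ends lie on $P_k$. By induction, $e$ is rejected in rounds $0,\dots,\ell-1$. Deleting an edge that is always rejected changes no other decision or weight, so $G-e$ produces the same trees and roots. $\square$

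### A.2 UNIVERSALITY FROM A SINGLE TREE

*Proof of Theorem 4.1, and hence of Theorem 2.1.* Let $S$ be the finite set of pairs $(\mathbf x,i)$, where $\mathbf x$ is a node feature occurring in $\mathcal G$ and $1\le i\le\max_{G\in\mathcal G}|V(G)|$. The nodes of a graph have distinct labeled features, so we may name each node by its labeled feature. Then $V\subseteq S$, and $(V,E)$ determines the graph together with its features. There are finitely many graphs and rooted trees on subsets of $S$. Let $(\mathbf e_s)_{s\in S}$ be the standard basis of $\mathbb R^S$.

**Encoding.** Take the one-layer MPNN

$$f_{\rm MPNN}(G\backslash T)_v=\mathbf e_v+\sum_{u\in\mathcal N_{G\backslash T}(v)}\mathbf e_u .$$

By universality, choose $f_{\rm tree}$ so that, for all rooted trees $T$ on subsets of $S$ and all their nodes $v$,

$$\Big\|f_{\rm tree}(T)_v-\mathbf e_v-\sum_{u\in C(v)}\mathbf e_u\Big\|_\infty<\tfrac12 .$$

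Every neighbor of $v$ in $G$ is exactly one of the following: its parent, a child, or a residual neighbor. Hence rounding each coordinate of $\mathbf h_v^T$ to the nearest integer gives the vector (2).

**Decoding.** The unique entry 2 of that vector identifies $v$, and the entries 1 identify all its neighbors except its parent. Two nodes are never each other's parent, so every edge is recorded by at least one of its ends. The multiset of states of any one tree therefore determines $(V,E)$, and with it $f(G)$. Thus $f(G)$ is a well-defined function of the input to $f_{\rm agg}$. That input takes finitely many values, so by universality $f_{\rm agg}$ can approximate this function within $\varepsilon$. $\square$

**Remark (pooled branches).** The argument also applies to the variant of (1) in which each branch returns one vector per tree. Index coordinates by the one- and two-element subsets of $S$. Let $f_{\rm tree}(T)$ approximate, with error below $1/2$, the indicator vector of the nodes and edges of $T$. Using messages that depend on both ends (Gilmer et al., 2017), let the MPNN send $\frac12\mathbf e_{\{u,v\}}$ in each direction along each residual edge $uv$, and sum all messages. The sum of the two branches rounds to the indicator vector of the nodes and edges of $G$.

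### A.3 COVERAGE AND INVARIANCE GUARANTEES

*Proof of Lemma 5.1.* Assume $m\ge1$ and write $\Upsilon=\Upsilon(G)$. Let $U$ be the set of edges still unused before some round. By the condition on $\tau$, Kruskal's algorithm scans $U$ first, so it keeps a maximal forest $F$ of $(V,U)$. No forest in $U$ is larger than $F$, because every maximal forest has $n-c$ edges, where $c$ is the number of components of $(V,U)$. Since $U$ is a union of $\Upsilon$ forests, $|F|\ge|U|/\Upsilon$. After $K\ge1$ rounds, the number of unused edges is therefore at most

$$m(1-1/\Upsilon)^K<m\exp(-K/\Upsilon)\le1. \qquad\square$$

*Proof of Theorem 5.2.* Name the nodes by elements of $S$ as in Appendix A.2, and consider only the first coordinate of each state. Let $B$ bound the absolute value of the fixed MPNN's outputs on the finitely many residual graphs, and put $M=2B+2$. Number the rooted trees on subsets of $S$ by distinct integers $t(\cdot)$. Choose $f_{\rm tree}$ with $|f_{\rm tree}(T)_v-M\,t(T_v)|<1$ for all $T$ and $v$. Then

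$$\big|\mathbf h_v^T/M-t(T_v)\big|<(B+1)/M=\tfrac12 ,$$

so each state determines $T_v$. The decoded trees are subgraphs of $G$ and include every $T^{(k)}$, so by Lemma 5.1 their union is $G$. Hence $f(G)$ is a function of the finitely many possible inputs to $f_{\rm agg}$, and universality of $f_{\rm agg}$ completes the proof. $\square$

*Proof of Proposition 5.3.* Draw the tie-breakers $\zeta$ on the nodes and edges of $G$, and use $\zeta\circ g^{-1}$ on $H$. These have the required distribution on $H$. Almost surely the tie-breakers are distinct, and then every step of the network depends only on adjacency, features, labels, and tie-breakers. The map $g$ preserves all four, so the coupled outputs are equal almost surely. They take finitely many values, so their expectations exist and agree. $\square$
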